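# The Exact Worst-Case Exchange Rate Between Information Gain and Sensor Readings in Linear-Gaussian Belief Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum sensing planners charge a belief path for its information gain $\mathcal I$, whereas a robot pays for each sensor reading. We relate these costs for time-varying linear-Gaussian systems and any plan that the robot's sensors can realize. If sensor precision is freely adjustable, a deterministic causal rule keeps the Kalman covariance in a band of ratio $\kappa$ around the planned covariance at every step, using at most $2\mathcal I/\sigma(\kappa)$ readings. Here $\sigma(\kappa)$ is the logarithm of Specht's ratio. For every $\kappa>1$, no smaller constant is valid in all dimensions, even for schedules that know the whole plan. If precision is fixed and the plan uses $E$ fractional readings, then $\frac54E+32\mathcal I/\epsilon$ readings keep the covariance below $1+\epsilon$ times the planned one, for $0<\epsilon\le1$. Without process noise, we also find the exact worst-case rate for this one-sided problem when $\mathcal I$ is large compared with the dimension.

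## I. Introduction

Belief space navigation is commonly divided into two stages. A planner chooses reference means and covariances, and a tracking policy then operates the sensors and actuators. Pedram, Funada, and Tanaka [1] proposed that the planner measure sensing effort by information gain, the total entropy reduction along the path. This quantity can be computed without a sensor model.

Their simulations showed that paths with less information gain were followed with fewer measurements. They left a theoretical explanation open. This paper gives one for linear-Gaussian sensing, in the form of an achievability theorem and a matching converse.

### A. Motivation

It is not clear that information gain should control the number of readings at all. An optimized plan may ask for a very small amount of information from each of many sensors at every step. Executing it literally is expensive, however small its information gain.

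The robot must therefore skip most readings and make the remaining ones more precise. It can only use the measurement directions that are available, and a skipped landmark may never be seen again. Its covariance must also stay close to the plan in every direction at every step, since one oversized confidence ellipsoid can meet an obstacle.

### B. Related Work

We group earlier results into three areas.

*1) Information costs in planning and control.* The planner of [1] was followed by an asymptotically optimal roadmap method [2] and a smoothing method [3]. These optimize the information cost without converting it into readings. Information rates are known to constrain the bit rate and performance of feedback loops [4]–[6]. The coding schemes in that literature may design their own measurements, whereas our sensors are given.

*2) Sensor scheduling.* Fractional schedules can be approached by fast switching in continuous time [7]. In discrete time they can be approached by covariance tracking, with a dimension-dependent guarantee [8]. Variance-based triggering is studied in [9]. Sparse schedules that approximate a finite-horizon Gramian are constructed in [10].

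*3) Spectral sparsification.* Batson, Spielman, and Srivastava [11] introduced the method of two barriers for sparsifying one sum of rank-one matrices. Higher ranks are treated in [12], and selection with fixed weights in [13]. Limits of the method are shown in [15].

The closest earlier work is by Cohen, Musco, and Pachocki [14]. Their randomized two-barrier rule approximates every partial sum online. Its expected number of selections is $O(\epsilon^{-2})$ times a sum of leverage scores, which they bound by a log-determinant, and they prove a worst-case lower bound of matching order. After stacking the disturbances into one long state, that result already gives the order $\mathcal I/\epsilon^2$ in expectation for scalar sensors of unlimited precision.

Our rule is deterministic and allows vector readings and precision limits. For unlimited precision it attains the exact worst-case constant at every tolerance. We are not aware of an earlier determination of this constant.

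### C. Proposed Approach

We compare the planned and executed covariances through a weighted log-determinant barrier. A sensor is read exactly when doing so lowers the barrier by more than a fixed price. The largest price that our analysis can sustain is the logarithm of a ratio of weighted arithmetic and geometric means. Optimizing the weight gives Specht's ratio [16].

For the converse we use random measurement directions. Their bulk spectrum concentrates so strongly that no choice of readings can exploit its fluctuations.

### D. Contribution

All results concern linear-Gaussian models and plans that the available sensors can realize.

(a) We give a deterministic causal rule whose number of readings is bounded by the information gain and the planned fractional usage. The bound does not involve the dimension, horizon, or number of sensors (Theorem 1 and Corollary 1).

(b) For freely adjustable precision, we prove that its constant $2/\sigma(\kappa)$ is the best one valid in all dimensions, even with full knowledge of the future (Theorem 2).

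(c) For limited precision and no process noise, we determine the asymptotic worst-case number of readings when only an upper bound on the covariance is required (Theorem 3).

(d) In the model of [1], with adjustable scalar readings of bounded information gain, we show that the information cost determines the necessary number of readings up to a constant factor and an additive dimension term. This holds for each chain that ends with no more entropy than it starts with (Theorem 4).

### E. Outline of the Paper

Section II describes the model, and Section III states the tracking problem. Section IV presents the algorithm and its optimality. Section V gives applications, and Section VI concludes. Proofs are in the appendices.

### F. Notation and Convention

Logarithms are natural, and $I_d$ is the $d\times d$ identity. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. For $\kappa>1$, define

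$$
\sigma(\kappa)=u-1-\log u,\qquad u=\frac{\log\kappa}{\kappa-1}. \tag{1}
$$

The number $e^{\sigma(\kappa)}$ is Specht's ratio. We have $u<1<\kappa u$. Since $\kappa u-u=\log\kappa$, replacing $u$ by $\kappa u$ in $u-1-\log u$ leaves its value unchanged.

## II. Preliminaries

### A. Assumed Dynamics

The state $\mathbf x_k\in\mathbb R^d$ has initial covariance $P_0\succ0$. For $k=1,\dots,K$ it evolves as

$$
\mathbf x_k=A_k\mathbf x_{k-1}+(\text{known input})+\mathbf n_k,\qquad \mathbf n_k\sim\mathcal N(0,W_k),
$$

where $A_kA_k^\top+W_k\succ0$. The model of [1] has $A_k=I_d$ and $W_k=\|x_k-x_{k-1}\|W$, where the $x_k$ are way points.

At step $k$, one sensor $\mathbf y_k=C_k\mathbf x_k+\mathbf v_k$ is available. Its output may be a vector. The initial state and all noises are independent and Gaussian. Several sensors at one way point are represented by consecutive steps with $A_k=I_d$ and $W_k=0$.

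### B. Plans and Their Information Cost

A *plan* assigns a noise covariance $V_k\succ0$ to each sensor. With $S_k=C_k^\top V_k^{-1}C_k$, the planned covariances satisfy

$$
\hat P_k=A_kP_{k-1}A_k^\top+W_k,\qquad P_k^{-1}=\hat P_k^{-1}+S_k. \tag{2}
$$

The information cost of [1] is

$$
\mathcal I=\sum_{k=1}^K\mathcal I_k,\qquad \mathcal I_k=\tfrac12\log\det\hat P_k-\tfrac12\log\det P_k .
$$

Dividing one update into consecutive steps does not change $\mathcal I$.

The plan also records the fraction $p_k\in[0,1]$ of the sensor's maximum precision that it uses. The smallest attainable noise covariance is thus $p_kV_k$, and $p_k=0$ means that precision is freely adjustable. The *fractional usage* is $E=\sum_kp_k$.

## III. Problem Formulation

### A. Schedules and Tracking

A *schedule* consists of gains $s_k\ge0$ with $p_ks_k\le1$. If $s_k=0$, the sensor stays off. Otherwise it is read once, with noise covariance $V_k/s_k$. The executed covariances start from $\Sigma_0=P_0$ and satisfy

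$$
\hat\Sigma_k=A_k\Sigma_{k-1}A_k^\top+W_k,\qquad \Sigma_k^{-1}=\hat\Sigma_k^{-1}+s_kS_k. \tag{3}
$$

Let $N_k$ be the number of readings through step $k$, and let $N=N_K$.

For $0<a<1<b$, the schedule *tracks the plan in the band* $[a,b]$ if

$$
P_k/b\preceq\Sigma_k\preceq P_k/a\qquad\text{for all }k. \tag{4}
$$

It is *$a$-safe* if the upper bound in (4) holds for all $k$. The problem is to meet either requirement with few readings.

The *balanced band of ratio $\kappa$* is

$$
a=\Big(1+\kappa-\frac{\kappa-1}{\log\kappa}\Big)^{-1},\qquad b=\kappa a. \tag{5}
$$

### B. Interpretation

The upper bound in (4) lets confidence ellipsoids grow by at most the factor $a^{-1/2}$. The lower bound stops the robot from saving readings by sensing far more precisely than planned.

A sensor of fixed precision has $p_k>0$ and permits only $s_k\in\{0,1/p_k\}$. The plan is then a fractional schedule of the kind produced by convex relaxation. Recursion (3) is monotone, so raising each positive gain to $1/p_k$ preserves $a$-safety and leaves $N$ unchanged. Our results on safe schedules therefore apply to such sensors.

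## IV. Algorithm

### A. Basic Algorithm

For a weight $\theta\in(0,1)$, let

$$
\psi(\lambda)=-\theta\log\frac{\lambda-a}{1-a}-(1-\theta)\log\frac{b-\lambda}{b-1}
$$

on $(a,b)$, and let $\psi=+\infty$ elsewhere. For $H,G\succ0$, define the barrier

$$
\Psi(H,G)=\sum_{j=1}^d\psi\big(\lambda_j(H^{-1}G)\big).
$$

The algorithm also uses a price $\mu>0$. Put

$$
m=\theta a+(1-\theta)b,\qquad \bar\mu=\log\frac{m}{a^\theta b^{1-\theta}}>0,\qquad \nu=\frac{a\theta\,(e^{\mu/\theta}-1)}{\mu}. \tag{6}
$$

The *default parameters* are $\theta=(1-a)/(b-a)$ and $\mu=\bar\mu$. With this weight, the convex function $\psi$ attains its minimum value $0$ at $\lambda=1$.

**Algorithm 1.** At each step $k$:

1. Compute $P_k$ and $\hat\Sigma_k$ from (2) and (3).
2. Find a minimizer $s^*$ of $\Psi_k(s):=\Psi(P_k^{-1},\hat\Sigma_k^{-1}+sS_k)$ subject to $s\ge0$ and $p_ks\le1$.
3. If $\Psi_k(0)>\Psi_k(s^*)+\mu$, set $s_k=s^*$. Otherwise set $s_k=0$.

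Step 2 is a convex problem in one variable.

**Theorem 1.** *For every plan and every $0<a<1<b$, Algorithm 1 with the default parameters satisfies (4). For every $k$,*

$$
N_k\le\sum_{j=1}^k\min\Big\{1,\ \nu p_j+\frac{2\mathcal I_j}{\mu}\Big\}. \tag{7}
$$

*For the balanced band of ratio $\kappa$, we have $\mu=\sigma(\kappa)$ and $\nu\le1$. Hence*

$$
N\le E+\frac{2\mathcal I}{\sigma(\kappa)}. \tag{8}
$$

*Proof:* See Appendix B.

For $\kappa=2,4,9$, the rate $2/\sigma(\kappa)$ is about $33.5$, $8.5$, and $3.5$ readings per nat. For $\kappa=(1+\epsilon)/(1-\epsilon)$, it is asymptotic to $4/\epsilon^2$ as $\epsilon\to0$.

**Remark 1.** The rule uses no future data, and the theorem holds for every input sequence. The matrices at step $k$ may therefore depend on earlier decisions and observations. For an extended Kalman filter, this gives a guarantee on the computed covariances, provided (2) and (3) use the same Jacobians.

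### B. Incorporating Sensor Constraints

When only safety is required, an unbalanced band improves the dependence on the tolerance.

**Corollary 1.** *Let $0<\epsilon\le1$, and suppose the sensors have fixed precision. For every plan, a deterministic causal rule achieves $\Sigma_k\preceq(1+\epsilon)P_k$ for all $k$ with*

$$
N\le\tfrac54E+32\,\mathcal I/\epsilon .
$$

*Proof:* See Appendix B.

Both terms are necessary up to constants. Take a constant scalar state with $P_0=1$ and $S_k=p_k$. Then $1+N\ge(1+E)/(1+\epsilon)$, although $\mathcal I=\frac12\log(1+E)$. Next take $d$ independent coordinates, each with its own sensor, and let the plan multiply each precision by $1+2\epsilon$. Then $N\ge d\ge\mathcal I/\epsilon$, however small $E$ is.

### C. Optimality

The constant in (8) cannot be improved by moving the band or by looking ahead.

**Theorem 2.** *Let $\kappa>1$ and $\eta>0$. There are plans in sufficiently high dimension, with scalar sensors, $A_k=I_d$, $W_k=0$, $p_k=0$, and arbitrarily large $\mathcal I/d$, that have the following property. Every schedule that tracks the plan in a band with $b/a\le\kappa$ satisfies*

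$$
N\ge(1-\eta)\frac{2\mathcal I}{\sigma(\kappa)} .
$$

*Proof:* See Appendix C.

Let $N^*_\kappa$ be the least number of readings that tracks a plan in some band of ratio $\kappa$. Theorems 1 and 2 give

$$
\boxed{\ \sup\frac{N^*_\kappa}{\mathcal I}=\frac{2}{\sigma(\kappa)}\ } \tag{9}
$$

where the supremum is over all dimensions and all plans with freely adjustable precision and $\mathcal I>0$. Restricting to deterministic causal rules does not change this value.

There is also an exact law for safety alone when there is no process noise. For $\xi>0$, let $F(\xi)$ be the unique solution $F>\xi$ of

$$
F\log(F/\xi)-F+\xi=1. \tag{10}
$$

**Theorem 3.** *Fix $a\in(0,1)$ and $\xi,\eta>0$. Consider plans with $W_k=0$ for all $k$ and $E\le2\xi\mathcal I$.*

*(a) With parameters depending only on $a,\xi,\eta$, Algorithm 1 is $a$-safe on every such plan and satisfies*

$$
N\le(1+\eta)\,2\mathcal I F(a\xi)+C(a,\xi,\eta)\,d .
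$$

*(b) There are such plans in sufficiently high dimension, with scalar sensors, all $p_k>0$, and arbitrarily large $\mathcal I/d$, on which every $a$-safe schedule satisfies*

$$
N\ge(1-\eta)\,2\mathcal I F(a\xi).
$$

*Proof:* See Appendix B for (a) and Appendix C for (b).

In this setting, the worst-case count is asymptotically the solution $N>aE$ of

$$
N\log\frac{N}{aE}-N+aE=2\mathcal I .
$$

The left side is the relative entropy between Poisson laws with means $N$ and $aE$. For $\mathcal I\ll aE$, the solution is approximately $aE+2\sqrt{aE\mathcal I}$. Information gain thus governs the worst-case cost of replacing fractional readings by whole ones.

## V. Applications

### A. Minimum Sensing Navigation

Consider a belief chain $(x_k,P_k)_{k=0}^K$ in the model of [1]. It is *collision-free at level $\chi^2$* if

$$
(x[t]-z)^\top(P_{k-1}+tW_k)^{-1}(x[t]-z)\ge\chi^2
$$

for every $k$, every $t\in[0,1]$, and every obstacle point $z$. Here $x[t]=(1-t)x_{k-1}+tx_k$.

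Suppose the robot has scalar sensors $c^\top\mathbf x$ of freely adjustable precision, whose availability may depend on position. Call the chain *realizable* if each $P_k^{-1}-\hat P_k^{-1}$ is a finite nonnegative combination of available matrices $cc^\top$. If all directions are available, this is the losslessness condition $P_k\preceq\hat P_k$ of [1].

An *execution* starts from $P_0$ and takes finitely many readings at each subsequent way point. It is *$\kappa$-limited* if each reading reduces its entropy by at most $\log\kappa$.

**Theorem 4.** *Let $\kappa>1$, and let $a$ be given by (5). Consider a realizable chain with information cost $\mathcal I$ that is collision-free at level $\chi^2$.*

*(a) Some $\kappa$-limited execution is $a$-safe, is collision-free at level $a\chi^2$, and uses at most $2\mathcal I/\sigma(\kappa)$ readings.*

*(b) If $\det P_K\le\det P_0$, every $\kappa$-limited $a$-safe execution uses at least $a\mathcal I/\log\kappa-d/2$ readings.*

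*Proof:* See Appendix D.

The theorem also suggests a value for the weight in the objective $\ell+\alpha\mathcal I$ of [1], where $\ell$ is the travel distance. If one reading costs $c_0$ units of travel, choose $\alpha=2c_0/\sigma(\kappa)$.

To see the resulting guarantee, consider any $\kappa$-limited execution that meets the planning constraints, with travel $\ell'$ and $N'$ readings. It is itself a realizable chain, with information cost at most $N'\log\kappa$. Executing an optimal realizable chain by part (a) therefore gives

$$
\ell+c_0N\le\ell'+\frac{2\log\kappa}{\sigma(\kappa)}\,c_0N',
$$

with covariances at most $1/a$ times those planned.

### B. Comparison Between Information Metrics

The authors of [1] also consider Wasserstein and Hellinger costs. No bound like (8) holds for either.

For a stationary scalar robot with $P_k=\kappa^{-2k}$, tracking in a band of ratio $\kappa$ requires a reading at every step. The total Wasserstein cost $\sum_k(\sqrt{P_{k-1}}-\sqrt{P_k})$ is nevertheless at most one.

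The Hellinger cost of one way-point update is also at most one. Yet the update from $I_d$ to $\kappa^{-2}I_d$ requires $d$ scalar readings.

### C. Online Graph Sparsification

When sensors measure differences of coordinates, the information matrix is a graph Laplacian.

**Corollary 2.** *Let the edges of a connected unweighted graph with $n$ vertices and $\tau$ spanning trees arrive in any order. Let $[a,b]$ be the band (5). A deterministic rule discards or weights each edge irrevocably on arrival, keeps at most*

$$
n-1+\frac{\log\tau}{\sigma(\kappa)}
$$

*edges, and maintains $aL_k\preceq\tilde L_k\preceq bL_k$ for all $k$. Here $L_k$ and $\tilde L_k$ are the Laplacians of the arrived and kept edges.*

*Proof:* See Appendix D.

## VI. Conclusion and Future Work

For realizable linear-Gaussian plans with freely adjustable precision, information gain bounds the number of readings at the exact worst-case rate (9). A deterministic causal rule attains this rate, and the same rule handles limited precision.

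Several questions remain open:

- The exact converses use growing dimension. Better constants may hold in a fixed small dimension.
- The bounds concern cumulative counts and do not limit bursts at one way point.
- For fixed precision with process noise, Corollary 1 determines only the order of the count.
- Safety here is the confidence-ellipsoid condition of [1]. Errors in tracking the mean require a separate analysis.

## Appendix A: Properties of the Barrier

The first lemma is related to the known contraction properties of the Riccati recursion [17].

**Lemma 1.** *Let $\theta=(1-a)/(b-a)$, and suppose $\Psi(H,G)<\infty$. Neither of the following operations increases $\Psi$:*

*(i) adding the same $S\succeq0$ to $H$ and $G$;*

*(ii) applying $X\mapsto(AX^{-1}A^\top+W)^{-1}$ to both, where $W\succeq0$ and $AA^\top+W\succ0$.*

*Proof:* For $t>1$, let $n(t)$ count the eigenvalues of $H^{-1}G$ above $t$. It equals the number of positive eigenvalues of $G-tH$, and also of $H^{-1}-tG^{-1}$.

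Operation (i) subtracts $(t-1)S$ from the first matrix. Operation (ii) replaces the second by

$$
A(H^{-1}-tG^{-1})A^\top-(t-1)W .
$$

Neither change increases the number of positive eigenvalues, so $n(t)$ does not increase.

For $t<1$, let $n(t)$ count the eigenvalues below $t$. The same argument with negative eigenvalues shows that $n(t)$ does not increase. The spectrum therefore stays in $(a,b)$. Since $\psi$ is convex with minimum $\psi(1)=0$, we have $\Psi=\int_a^b|\psi'(t)|\,n(t)\,dt$, which proves the claim. ∎

**Lemma 2.** *Let $\theta\in(0,1)$, $0<\mu\le\bar\mu$, and $p\in[0,1]$. For $L,U\succ0$ and $S\succeq0$, define*

$$
\phi(t,s)=\theta\log\frac{\det(L+(s-at)S)}{\det L}+(1-\theta)\log\frac{\det(U+(bt-s)S)}{\det U},
$$

*with value $-\infty$ unless both matrices in the numerators are positive definite. Then either $\phi(1,0)\ge-\mu\nu p$, or some $s>0$ with $ps\le1$ satisfies $\phi(1,s)\ge\mu-\mu\nu p$.*

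*Proof:* The function $\Phi(t,s)=\phi(t,s)+\mu\nu pt$ is jointly concave, and $\Phi(0,0)=0$. Suppose the first alternative fails, so that $\Phi(1,0)<0$. Then $S\ne0$.

Let $t_0$ maximize $\Phi(t,0)$ on $[0,1]$. We have $t_0<1$ and $\Phi(t_0,0)\ge0$. Set

$$
x_0=\operatorname{Tr}\big((L-at_0S)^{-1}S\big)>0,\qquad y_0=\operatorname{Tr}\big((U+bt_0S)^{-1}S\big)>0 .
$$

Define a linear function and a concave function by

$$
\Lambda(x,y)=\theta ax-(1-\theta)by,\qquad h(x,y)=\theta\log(1+x)+(1-\theta)\log(1-y).
$$

The right derivative of $\Phi(t,0)$ at $t_0$ is nonpositive. This says that $\Lambda(x_0,y_0)\ge\mu\nu p$.

Consider the linearly independent vectors

$$
z_1=\Big(\frac ma-1,\ 1-\frac mb\Big),\qquad z_2=\big(e^{\mu/\theta}-1,\ 0\big).
$$

By (6),

$$
\Lambda(z_1)=0,\quad h(z_1)=\bar\mu,\qquad \Lambda(z_2)=\mu\nu,\quad h(z_2)=\mu .
$$

Write $(x_0,y_0)=c_1z_1+c_2z_2$. The second coordinate gives $c_1>0$, and applying $\Lambda$ gives $c_2\ge p$.

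Let $s_0=1/(c_1+c_2)$. Then $ps_0\le1$, and $s_0(x_0,y_0)$ lies on the segment from $z_1$ to $z_2$. Hence $s_0y_0<1$ and $h(s_0x_0,s_0y_0)\ge\mu$.

For $X\succeq0$ we have $\det(I_d+X)\ge1+\operatorname{Tr}X$. If $\operatorname{Tr}X<1$, we also have $I_d-X\succ0$ and $\det(I_d-X)\ge1-\operatorname{Tr}X$. These inequalities give

$$
\Phi(t_0,s_0)\ge\Phi(t_0,0)+h(s_0x_0,s_0y_0)\ge\mu .
$$

It remains to move from $t_0$ to $1$. If $p=0$, take $s=s_0+1-t_0$. Both matrices in $\phi$ increase because $a<1<b$, so $\Phi(1,s)\ge\mu$.

If $p>0$, consider the point $(t_1,s_1)=(1/(ap),1/p)$. There $\phi\ge0$, so $\Phi(t_1,s_1)\ge\mu\nu/a\ge\mu$. Since $t_0<1<t_1$, the segment from $(t_0,s_0)$ to $(t_1,s_1)$ contains a point $(1,s)$ with $0<s\le1/p$. Concavity gives $\Phi(1,s)\ge\mu$. ∎

## Appendix B: Proofs of the Upper Bounds

### A. Proof of Theorem 1

Let $B_k=\Psi(P_k^{-1},\Sigma_k^{-1})$. Then $B_0=0$ and $B_k\ge0$. Suppose $B_{k-1}$ is finite, and put $H=\hat P_k^{-1}$ and $G=\hat\Sigma_k^{-1}$.

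Lemma 1(ii) gives $\Psi(H,G)\le B_{k-1}$. Thus $L=G-aH$ and $U=bH-G$ are positive definite. Up to a constant independent of $H$ and $G$,

$$
\Psi(H,G)=\log\det H-\theta\log\det L-(1-\theta)\log\det U .
$$

With $S=S_k$ in Lemma 2, it follows that

$$
\Psi_k(s)=\Psi(H,G)+2\mathcal I_k-\phi(1,s).
$$

Algorithm 1 minimizes $\Psi_k(s)+\mu\mathbf 1_{\{s>0\}}$ over the allowed gains. Either alternative of Lemma 2 therefore gives

$$
B_k+\mu\mathbf 1_{\{s_k>0\}}\le B_{k-1}+2\mathcal I_k+\mu\nu p_k. \tag{11}
$$

The gain $s=1$ is also allowed. By Lemma 1(i), the left side of (11) is thus at most $B_{k-1}+\mu$ as well. In particular $B_k$ is finite, which gives (4). Summing the smaller of the two bounds proves (7).

Now take the band (5), and let $u$ be as in (1). Then $a+b-1=a/u$, which is the logarithmic mean of $a$ and $b$. This mean lies strictly between $a$ and $(a+b)/2$. It follows that $a<1<b$ and $a/u<1$.

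The default weight gives $m=a+b-1=a/u$ and $1-\theta=(1/u-1)/(\kappa-1)$. Hence

$$
\mu=\log(m/a)-(1-\theta)\log\kappa=-\log u-(1-u)=\sigma(\kappa).
$$

For the default parameters in any band, the inequality $(e^x-1)/x\le e^x$ gives

$$
\nu\le ae^{\mu/\theta}=b\,(m/b)^{1/\theta}. \tag{12}
$$

The right side is at most $m$, which is below one in the balanced band. ∎

### B. Proof of Corollary 1

Apply Theorem 1 with $a=1/(1+\epsilon)$ and $b=2$. The second derivative of the logarithm is at most $-1/4$ on $[a,2]$, so

$$
\mu\ge\tfrac18\theta(1-\theta)(2-a)^2=\tfrac18(1-a)\ge\epsilon/16 .
$$

Since $m/b=1-\theta(1-a/2)$, inequality (12) gives $\nu\le2e^{-1/2}<5/4$. Run the algorithm with its own gains to decide when to read, and take each actual reading at full precision. Section III-B completes the proof. ∎

### C. Proof of Theorem 3(a)

Let $F=F(a\xi)$ and $\mu=\log(F/(a\xi))$. Equation (10) becomes $a\xi(e^\mu-1)+1=\mu F$.

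Choose $\theta<1$ so that $\theta(e^{\mu/\theta}-1)\le(1+\eta)(e^\mu-1)$. Then choose $b>1$ so large that $\bar\mu\ge\mu$. This is possible because $\bar\mu\ge\log(1-\theta)+\theta\log(b/a)$.

Since $W_k=0$, each $A_k$ is invertible, and prediction leaves the eigenvalues of $H^{-1}G$ unchanged. Thus (11) holds without Lemma 1. The barrier stays finite, so the schedule is $a$-safe. We still have $B_0=0$, and $\psi\ge-C'$ for some constant $C'$. Summing (11) gives

$$
\mu N\le\mu\nu E+2\mathcal I+C'd\le(1+\eta)\,2\mathcal I\mu F+C'd. \qquad∎
$$

## Appendix C: Proofs of the Lower Bounds

### A. Preparation

Fix an integer $c\ge1$, and let $n=cd$. For independent $g_1,\dots,g_n\sim\mathcal N(0,I_d)$, write

$$
Z(w)=\frac1d\sum_{i=1}^nw_ig_ig_i^\top .
$$

We use three standard facts.

- **(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt n$ [18].
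- **(F2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2L^2)}$ [18].
- **(F3)** (Marčenko–Pastur; see [19].) Suppose the weights are deterministic, lie in a fixed finite set, and satisfy $\frac1d\sum_i\delta_{w_i}\to\pi$. Then the empirical spectral law of $Z(w)$ converges weakly in probability to a nonrandom probability law $Q$. For $\operatorname{Im}z>0$, its transform $\omega(z)=\int(\lambda-z)^{-1}Q(d\lambda)$ satisfies

$$
z=-\frac1\omega+\int\frac{w}{1+w\omega}\,\pi(dw). \tag{13}
$$

The next lemma holds for all weights simultaneously, so a schedule may depend on the vectors. Its proof uses the concentration of spectral measures at speed $d^2$, as in [20].

**Lemma 3.** *Fix $c$, $\bar w>0$, and $\bar r\ge1$. With probability tending to one as $d\to\infty$,*

$$
\lambda_{\min}(Z(w))-1\le\frac1d\sum_iw_ir_i^2\le\lambda_{\max}(Z(w))+1 \tag{14}
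$$

*for all $w\in[0,\bar w]^n$ and all $r\in[0,\bar r]^n$ with $\sum_i(r_i-1)^2\le d$.*

*Proof:* By (F1), we may assume $\|Z(\mathbf 1)\|\le(\sqrt c+2)^2$. Changing each weight by at most $\delta$ then changes the eigenvalues by at most $\delta(\sqrt c+2)^2$. It changes the middle of (14) by at most $\delta c\bar r^2$. It therefore suffices to prove (14) with $1/2$ in place of $1$, for weights in a fixed finite grid.

There are $e^{O(d)}$ such weight vectors. For each one, only a minimizing and a maximizing $r$ need be checked, and these are deterministic. By a union bound, it suffices to show that each resulting inequality fails with probability at most $e^{-d^{3/2}}$, uniformly for large $d$.

Suppose not. Then along a subsequence there are deterministic $w,r$ for which the same one of the two inequalities fails with larger probability. Pass to a further subsequence on which

$$
\frac1d\sum_i\delta_{w_i}\to\pi,\qquad \frac1d\sum_iw_ir_i^2\to y .
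$$

The law $Q$ in (F3) has compact support by (F1). Let $z_-$ and $z_+$ be the extreme points of that support. We claim that $z_-\le y\le z_+$.

For real $z\notin[z_-,z_+]$, the value $\omega(z)$ is finite and nonzero. Let $\operatorname{Im}z\to0$ in (13). Distinct atoms of $\pi$ have distinct poles, so no denominator $1+w\omega$ can vanish, and (13) remains valid.

For $z<z_-$ we have $\omega>0$. For $z>z_+$ we have $\omega<0$, with $\omega\to0$ as $z\to\infty$. By continuity, $1+w\omega>0$ at every atom in both cases. Now use the identity

$$
wr^2+\frac{(r-1)^2}{\omega}-\frac{w}{1+w\omega}=\frac{\big((1+w\omega)r-1\big)^2}{\omega(1+w\omega)},
$$

whose right side is zero or has the sign of $\omega$. Sum it over the indices whose weights are atoms of $\pi$, and divide by $d$. The other indices number $o(d)$ and contribute $o(1)$ to $\frac1d\sum_iw_ir_i^2$. Using $\sum_i(r_i-1)^2\le d$ and (13), we obtain $y\ge z$ for $z<z_-$ and $y\le z$ for $z>z_+$. This proves the claim.

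For large $d$, the assumed failure therefore implies that no eigenvalue lies within $1/4$ of $z_*$, where $z_*$ is the relevant one of $z_\pm$. Choose a bounded, nonnegative, 1-Lipschitz function $q$ on $[0,\infty)$ with $q(\sqrt{z_*})>0$ and $q(\sqrt\lambda)=0$ whenever $|\lambda-z_*|\ge1/4$. Put

$$
Y=\frac1d\sum_jq\Big(\sqrt{\lambda_j(Z(w))}\Big).
$$

Failure implies $Y=0$, while $\mathbb EY$ has a positive limit by (F3).

The numbers $\sqrt{\lambda_j}$ are the singular values of the matrix with rows $\sqrt{w_i/d}\,g_i^\top$. The vector of singular values is 1-Lipschitz in the Frobenius norm. Hence $Y$ is $(\sqrt{\bar w}/d)$-Lipschitz in $(g_i)$. By (F2), $\Pr(Y=0)\le2e^{-c'd^2}$ for some $c'>0$, a contradiction. ∎

We apply the lemma to the following profiles. For $u>0$ with $u\neq1$, set $\beta=u-1-\log u$ and

$$
r_u(z)=\big[1-(1-1/u)e^{-\beta z}\big]^{-1},\qquad z\ge0 .
$$

This function moves monotonically from $u$ to $1$. Its derivative is

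$$
r_u'=-\beta r_u(r_u-1)=-\beta(1-1/u)e^{-\beta z}r_u^2 .
$$

The two expressions give, respectively,

$$
\int_0^\infty(r_u-1)^2dz=\int_1^u\frac{r-1}{\beta r}\,dr=1,\qquad \int_0^\infty e^{-\beta z}r_u^2\,dz=\frac u\beta. \tag{15}
$$

### B. Construction of the Plan

We choose $\rho>1$, then integers $R$ and $J$, and finally $d$. Below, constants denoted by $C$ are independent of $J$ and $d$.

Let $P_0=A_k=I_d$ and $W_k=0$. There are $J$ consecutive blocks of $Rd$ steps. For a step $k$ in block $j$, set

$$
S_k=\frac{\rho^j-\rho^{j-1}}{Rd}\,g_kg_k^\top .
$$

Take $R$ large in terms of $\rho$. By (F1), with probability tending to one, the average of $g_kg_k^\top$ over each block lies between $\rho^{-1}I_d$ and $\rho I_d$. Also, $\|g_k\|^2\ge d/2$ for all $k$ with probability tending to one. Fix vectors with these properties that also satisfy Lemma 3 with $c=RJ$. The values of $\bar w$ and $\bar r$, which do not depend on $d$, are specified below.

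For $k$ in block $j$,

$$
\rho^{j-2}I_d\preceq P_{k-1}^{-1}\preceq P_k^{-1}\preceq\rho^{j+1}I_d. \tag{16}
$$

In particular,

$$
d(J-2)\log\rho\le2\mathcal I\le d(J+1)\log\rho. \tag{17}
$$

Given a schedule, relabel its selected vectors as $g_1,\dots,g_N$ in time order. Its information matrix after $t$ readings has the form

$$
G_t=I_d+\frac1d\sum_{i\le t}w_ig_ig_i^\top .
$$

In Lemma 3, take $r_i=r_u((t-i+1)/d)$ for these $t$ vectors. Give all other vectors weight zero and $r_i=1$. Monotonicity and (15) give $\sum_i(r_i-1)^2\le d$. Provided all $w_i\le\bar w$ and $u\le\bar r$, we obtain

$$
\lambda_{\min}(G_t)-2\le\frac1d\sum_{i\le t}w_i\,r_u\Big(\frac{t-i+1}{d}\Big)^2\le\lambda_{\max}(G_t). \tag{18}
$$

### C. Proof of Theorem 2

Set $p_k=0$, $\kappa_1=\kappa\rho^3$, and $\kappa_2=\kappa\rho^4$. Let

$$
u_-=\frac{\log\kappa_2}{\kappa_2-1},\qquad u_+=\kappa_2u_- .
$$

Both values give $\beta=\sigma(\kappa_2)$.

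Suppose a schedule satisfies (4) with $b/a\le\kappa$. Then $a\ge1/\kappa$ and $b\le\kappa$. By (16), each $G_t$ has condition number at most $\kappa_1$. Since $\|g_i\|^2\ge d/2$, each weight is at most $\bar w:=2\kappa\rho^{J+1}$. Take $\bar r=u_+$.

Define

$$
f(z)=e^{-\beta z}\big(r_{u_+}(z)^2-\kappa_1r_{u_-}(z)^2\big).
$$

Apply the upper bound in (18) with $u_+$ and the lower bound with $u_-$. For $1\le t\le N$, this gives

$$
\frac1d\sum_{i\le t}w_i\,e^{\beta(t-i+1)/d}f\Big(\frac{t-i+1}{d}\Big)\le2\kappa_1 .
$$

Multiply by $e^{-\beta(t+1)/d}/d$ and sum over $t$. With $\Gamma(l)=\frac1d\sum_{j=1}^lf(j/d)$, the result is

$$
\frac1d\sum_{i=1}^Nw_ie^{-\beta i/d}\,\Gamma(N-i+1)\le\frac{2\kappa_1}{\beta}. \tag{19}
$$

The function $r_{u_+}^2-\kappa_1r_{u_-}^2$ is strictly decreasing, so $f$ changes sign once, from positive to negative. By (15),

$$
\int_0^\infty f=\frac{(\kappa_2-\kappa_1)u_-}{\beta}>0 .
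$$

It follows that $\int_0^1f>0$ as well. Let $\gamma$ be half the smaller of these two integrals.

The sequence $\Gamma$ starts at $\Gamma(0)=0$, increases, and then decreases. For large $d$, convergence of Riemann sums gives $\Gamma(d)\ge\gamma$ and $\Gamma(\infty)\ge\gamma$. Hence $\Gamma(l)\ge0$ for all $l$, and $\Gamma(l)\ge\gamma$ for $l\ge d$. Inequality (19) now yields

$$
\frac1d\sum_{i\le N-d}w_i\le\frac{2\kappa_1}{\beta\gamma}\,e^{\beta N/d}.
$$

Apply Lemma 3 once more, with $r_i=0$ on the last $\min\{d,N\}$ readings and $r_i=1$ elsewhere. Together with (4) and (16), it gives

$$
\frac{\rho^{J-2}}{\kappa}\le\lambda_{\min}(G_N)\le2+\frac1d\sum_{i\le N-d}w_i\le Ce^{\beta N/d}.
$$

Take logarithms and use (17). For large $J$,

$$
\frac{\beta N}{2\mathcal I}\ge\frac{J\log\rho-C}{(J+1)\log\rho}. \tag{20}
$$

The right side tends to one as $J\to\infty$, and $\beta\to\sigma(\kappa)$ as $\rho\downarrow1$. By (17), $\mathcal I/d$ grows without bound with $J$. ∎

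### D. Proof of Theorem 3(b)

Set $p_k=\xi\log\rho/(\rho R)$, increasing $R$ if necessary so that $p_k\le1$. Then $E=\xi Jd\log\rho/\rho$. By (17), $E\le2\xi\mathcal I$ for large $J$.

Since $s_k\le1/p_k$ and $\rho-1\le\rho\log\rho$, a reading in block $j$ has weight at most $\rho^{j+1}/\xi$. Take $\bar w=\rho^{J+1}/\xi$ and $\bar r=1$.

Just before such a reading, $a$-safety and (16) force the smallest eigenvalue of the information matrix to be at least $a\rho^{j-2}$. With $D=\rho^3/(a\xi)$, we therefore have

$$
w_{t+1}\le D\,\lambda_{\min}(G_t),\qquad 0\le t<N. \tag{21}
$$

Let $\xi'=a\xi/\rho^4$ and $u=\xi'/F(\xi')<1$. Equation (10) gives $\beta=1/F(\xi')$. By (15), as $d\to\infty$,

$$
\frac Dd\sum_{l\ge1}e^{-\beta l/d}r_u(l/d)^2\longrightarrow\frac{Du}{\beta}=\frac1\rho .
$$

For large $d$, this expression is at most $\rho^{-1/2}$. Put $C_1=2D/(1-\rho^{-1/2})$. We claim that

$$
D\,\lambda_{\min}(G_t)\le C_1e^{\beta(t+1)/d},\qquad 0\le t\le N .
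$$

If the claim holds at all indices below $t$, then (21) gives $w_i\le C_1e^{\beta i/d}$ for $i\le t$. Inequality (18) then gives

$$
D\,\lambda_{\min}(G_t)\le2D+\rho^{-1/2}C_1e^{\beta(t+1)/d}\le C_1e^{\beta(t+1)/d},
$$

which completes the induction.

At $t=N$ we obtain $a\rho^{J-2}\le Ce^{\beta N/d}$. Thus (20) holds with the present value of $\beta$. Since $1/\beta\to F(a\xi)$ as $\rho\downarrow1$, the result follows. ∎

## Appendix D: Proofs for Section V

### A. Proof of Theorem 4

(a) Divide each way-point update into scalar steps. Split these further into equal parts until every step has $2\mathcal I_k\le\log\kappa$. This changes neither $\mathcal I$ nor the way-point covariances. Theorem 1 with $p_k=0$ gives an $a$-safe execution with the stated number of readings.

Let $H,H'$ and $G,G'$ be the planned and executed information matrices just before and after a reading. Since $H'\succeq H$ and $\det H'\le\kappa\det H$, we have $H'\preceq\kappa H$. Therefore

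$$
G'\preceq bH'\preceq b\kappa H\preceq\kappa^2G .
$$

The update has rank one, so $\det G'\le\kappa^2\det G$. The execution is thus $\kappa$-limited.

Finally, $\Sigma_{k-1}+tW_k\preceq(P_{k-1}+tW_k)/a$ along each segment. Inverting gives the collision condition at level $a\chi^2$.

(b) Let $\tilde{\mathcal I}$ be the execution's own information gain. Telescoping gives

$$
2\tilde{\mathcal I}=\sum_k\log\det\big(I_d+W_k^{1/2}\Sigma_{k-1}^{-1}W_k^{1/2}\big)+\log\frac{\det P_0}{\det\Sigma_K}.
$$

The same formula with $P$ in place of $\Sigma$ gives $2\mathcal I$. Use $\Sigma_k^{-1}\succeq aP_k^{-1}$ and $\log(1+ax)\ge a\log(1+x)$ for $x\ge0$. Then

$$
2\tilde{\mathcal I}\ge2a\mathcal I+(1-a)\log\frac{\det P_0}{\det P_K}-d\log\frac1a\ge2a\mathcal I-d\log\kappa .
$$

Since $\tilde{\mathcal I}\le N\log\kappa$, the claim follows. ∎

### B. Proof of Corollary 2

Evaluate the barrier on the range of the current Laplacian, starting from the zero-dimensional space.

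If an edge joins two components, keep it with weight one. Its incidence vector lies outside the old range. In a basis that extends a basis of the old range by this vector, both matrices gain a diagonal block equal to $1$. The barrier is unchanged because $\psi(1)=0$. There are $n-1$ such edges, and they do not change the number of maximal spanning forests.

For any other edge, apply Algorithm 1 on the current range with $p_k=0$. By the matrix-tree theorem, $2\mathcal I_k$ is the increase in the logarithm of the number of maximal spanning forests. These increases sum to $\log\tau$. Summing (11) over these edges completes the proof. ∎
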